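\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\i}{\imath}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The Cost of Not Rounding the Cutoff\\ in Partial Fourier Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The almost linear algorithm of Ying and Fomel for the 2D partial
  Fourier transform assumes that the cutoff radius has been rounded to
  an integer. We ask whether the rounding can be dropped. We answer
  this for linear algorithms that are componentwise stable, meaning
  that their first order roundoff error obeys the bound for direct
  summation up to logarithmic factors. For a $C^2$ cutoff on an
  $N\times N$ grid, such an algorithm can approximate the unrounded
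  transform entrywise in $N^{2+o(1)}$ steps if and only if the level
  curves of the cutoff are straight. For Lipschitz cutoffs rounded to
  multiples of $\delta\le1$, $N^{2+o(1)}/\delta$ steps suffice. In the
  worst case this is optimal among stable algorithms when
  $\delta\ge N^{-1/3}$, so in this range each further bit of the radius
  doubles the cost. With no rounding, $N^{5/2+o(1)}$ steps suffice for
  every Lipschitz cutoff.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In this paper, we study how the cost of the 2D partial Fourier transform
depends on the precision of its cutoff. Let $N$ be a large power of $2$,
$G=\{0,\dots,N-1\}^2$, and $e(t)=e^{2\pi\i t}$. Let $c^0$ be a function
on $Q=[0,1]^2$ with $0\le c^0\le1$, and set $c_x=Nc^0(x/N)$. Given
$\{f_k,k\in G\}$, the {\em unrounded transform} is
\begin{equation}
  u_x=\sum_{|k|<c_x}e(x\cdot k/N)f_k,\qquad x\in G.
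  \label{eq:pft}
\end{equation}
For $\delta=1,\frac12,\frac14,\dots$, the {\em $\delta$-rounded
transform} is obtained by replacing $c_x$ with
$c_x^\delta=\delta\lceil c_x/\delta\rceil$. In either case, $D$ denotes
the set of pairs $(x,k)$ that occur in the sum and $M$ denotes the
matrix of the transform. Thus $|M_{xk}|$ is the indicator of $D$.

The problem comes from seismic wave extrapolation, where $c_x$ is
proportional to the frequency divided by the local velocity and
separates the propagating modes from the evanescent ones. Direct
evaluation takes $O(N^4)$ operations. For smooth $c^0$, Ying and Fomel
\cite{YF} observed that a dyadic subdivision of $D$ takes about $N^3$
operations, and gave an $O(N^2\log^2N)$ approximate algorithm for the
case $\delta=1$.\footnote{Their integer radius is printed as
$N\lceil c^0(x/N)\rceil$, evidently for $\lceil Nc^0(x/N)\rceil$.}
The physical radius, however, is not an integer. In 1D, which was
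studied further by Bowman and Ghoggali \cite{BG}, this makes no
difference. In 2D, rounding typically adds on the order of $N$ modes to
each sum. Can one keep exactly the right modes and still have almost
linear complexity?

To state the answer we need a model of computation. An {\em algorithm}
is a sequence of steps
\[
  v_g=\lambda_gv_{g'}+\lambda_g'v_{g''},
\]
where $v_{g'},v_{g''}$ are inputs or earlier results and the
coefficients are arbitrary precomputed complex numbers. Each output
$\tilde u_x$ is one of these values or zero, so $\tilde u=\tilde Mf$ for
some matrix $\tilde M$. The algorithm has {\em accuracy} $\eps\le1/2$ if
$|\tilde M_{xk}-M_{xk}|\le\eps|M_{xk}|$ for all $x,k$. Write
$v_g=\sum_k\beta_g(k)f_k$, let $\alpha_g(x)$ be the change in
$\tilde u_x$ when $1$ is added to the result of step $g$, and put
$m_g=|\lambda_g\beta_{g'}|+|\lambda_g'\beta_{g''}|$. For $\kappa\ge1$,
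the algorithm is {\em $\kappa$-stable} if
\begin{equation}
  \sum_g|\alpha_g(x)|\,m_g(k)\le\kappa|M_{xk}|
  \qquad\text{for all }x,k.
  \label{eq:stable}
\end{equation}
This condition has a direct meaning. Suppose that both terms of each
step suffer relative errors of size at most $\mathbf u$. Then
\eqref{eq:stable} holds if and only if, for every $f$, the first order
error in $\tilde u_x$ is at most
$\kappa\mathbf u\sum_{k:(x,k)\in D}|f_k|$.

Direct pairwise summation has $\kappa=O(\log N)$, and so does the FFT
for the full transform. Cancellation is allowed, but a mode outside the
cutoff may not be added to an output and subtracted later. Convolution
by FFTs, which underlies the 1D algorithm of \cite{YF}, can have
$\kappa$ as large as a power of $N$. We write $\tO$ to hide a fixed
power of $\log(N/\eps)$, and call an algorithm {\em stable} if
$\kappa=\tO(1)$.

\begin{theorem}\label{thm:smooth}
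  Let $c^0$ be $C^2$ on a neighborhood of $Q$.
  \begin{enumerate}
  \item[(a)] Suppose that the level curves of $c^0$ have zero curvature
    at every interior point of $Q$ where $\nabla c^0\ne0$. Then the
    unrounded transform has a stable algorithm of accuracy $\eps$ with
    $\tO(N^{2+o(1)})$ steps.
  \item[(b)] Otherwise, every $\kappa$-stable algorithm of accuracy
    $1/2$ for the unrounded transform has
    $\Omega(\kappa^{-5}N^{2+1/301})$ steps.
  \end{enumerate}
  The implied constants depend on $c^0$.
\end{theorem}

For stable algorithms, then, the rounding can be dropped for a linear
cutoff, but not for the Gaussian cutoff pictured in \cite{YF}. The
exponent in (b) is small, and we do not expect it to be optimal. For
Lipschitz cutoffs we obtain a much larger exponent, and a sharp one over
a range of precisions.

\begin{theorem}\label{thm:lip}
  \begin{enumerate}
  \item[(a)] If $c^0$ has Lipschitz constant $O(1)$, there are stable
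    algorithms of accuracy $\eps$ with $\tO(N^2/\delta)$ steps for the
    $\delta$-rounded transform and $\tO(N^{5/2+o(1)})$ steps for the
    unrounded one.
  \item[(b)] Fix $\sigma>0$. For large $N$ and $N^{-1/3}\le\delta\le1$,
    there is a $3$-Lipschitz function $c^0$, depending on $N$ and
    $\delta$, such that every $\kappa$-stable algorithm of accuracy
    $1/2$ for either transform has
    $\Omega(\kappa^{-5}N^{2-\sigma}/\delta)$ steps.
  \end{enumerate}
\end{theorem}

The main idea is as follows. Near the boundary of $D$, the grid points
in an annulus of width $\delta$ interact with the grid points in a band
of width about $\delta$ around a level curve. If the band is straight,
its grid points fill a good part of a box after a change of lattice
basis, and a nonuniform FFT applies. If it is curved and thin enough,
most of its grid points form a set with no parallelograms. We show that
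a stable algorithm can then share only a limited amount of work among
them.

Our algorithms build on the decomposition of \cite{YF} and on the
butterfly method \cite{MB,Ying}. The use of stability as a hypothesis in
lower bounds goes back to Miller \cite{Miller}. For the full Fourier
transform of size $n$, bounds of order $n\log n$ are known under
restrictions on the coefficients or the conditioning
\cite{Morgenstern,Ailon}. Our counting argument descends from the bounds
for monotone and cancellation-free circuits in \cite{Mehlhorn,BF}, with
a discrepancy condition, as in \cite{RY}, in place of a forbidden
submatrix. Some restriction on the algorithm is unavoidable at present,
since a bound $n^{1+c}$ for general linear circuits computing an explicit
matrix of this kind is a long-standing open problem. We know of no
earlier lower bound of this form for partial Fourier transforms.

Section \ref{sec:alg} describes the algorithms, Section \ref{sec:lower}
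proves the lower bounds, and Section \ref{sec:conc} discusses what
remains open. Throughout, $A\lesssim B$ means $A=O(B)$, and $A\asymp B$
means $A\lesssim B\lesssim A$. We use the standard fact that an integer
of size $O(N^2)$ is a sum of two squares in at most $N^{o(1)}$ ways.

\section{Fast Algorithms}
\label{sec:alg}

View an algorithm as a directed graph whose edges carry the
coefficients, and let the weight of a path be the product of their
absolute values. The left side of \eqref{eq:stable} is at most the depth
of the graph times the total weight of the paths from $k$ to $x$.

Each algorithm below partitions $D$ into product sets $X\times K$ and
single entries, treats these components separately, and adds the
results. All sums are taken along balanced binary trees. Stability
therefore follows if each component is computed with depth $\tO(1)$ and
with total path weight at most $2$ between each input and each output.

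\subsection{Summation over one component}

We use a butterfly algorithm with the B-spline interpolation of
\cite{Beylkin}; see \cite{KM} for another stable variant. We include the
proof because we need the bound on the path weights. All grid cells are
half open.

\begin{lemma}\label{lem:butterfly}
  Let $I=L_0,L_1,\dots,L_\ell$, with $\ell=O(\log N)$, be diagonal
  $2\times2$ matrices such that each diagonal entry of $L_{j+1}L_j^{-1}$
  is $1$ or $2$. Let $X\subset\Z^2\cap L_\ell[0,1)^2$, and let
  $\xi_k\in[0,1)^2$ for $k\in K\subset G$. Suppose that $X$ meets $p_j$
  cells of the grid $L_j\Z^2$ and that the $\xi_k$ occupy $q_j$ cells of
  the grid $L_j^{-1}\Z^2$. Then the sums $\sum_ke(x\cdot\xi_k)f_k$,
  $x\in X$, can be computed with accuracy $\eps$, depth $\tO(1)$ and
  total path weights at most $2$, in $\tO(|K|+\sum_jp_jq_j)$ steps.
\end{lemma}

\begin{proof}
Take an integer $p\ge\ell+2$ that is a large multiple of $\log(N/\eps)$.
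Let $\phi$ be the $p$-fold convolution of the indicator of
$[-\frac12,\frac12]^2$. It is nonnegative, its integer translates sum to
$1$, and $\widehat\phi(\zeta)=\prod_i(\sin\pi\zeta_i/\pi\zeta_i)^p$. Put
$H_j=L_j/(4p)$. For a frequency cell $B$ of level $j$ with lower left
corner $\xi_B$, define
\[
  (I_BU)(y)=\sum_{z\in H_j\Z^2}\phi\big(H_j^{-1}(y-z)\big)\,
  e\big((y-z)\cdot\xi_B\big)\,U(z).
\]
The absolute values of the coefficients sum to $1$. Let $\xi\in B$ and
$\zeta=H_j(\xi-\xi_B)\in[0,\frac1{4p}]^2$. For $U(z)=e(z\cdot\xi)$,
Poisson summation gives
\begin{equation}
  (I_BU)(y)=e(y\cdot\xi)\sum_{l\in\Z^2}\widehat\phi(\zeta+l)\,
  e(l\cdot H_j^{-1}y)=\widehat\phi(\zeta)\,e(y\cdot\xi)+O(3^{-p}),
  \label{eq:spline}
\end{equation}
since $|\zeta_i/(\zeta_i+l_i)|\le1/(4|l_i|-1)$ for $l_i\ne0$. Moreover,
$1-\frac1{4p}\le\widehat\phi(\zeta)\le1$. Let $w_k\ge3/4$ be the product
of the $\ell+1$ factors $\widehat\phi(\zeta)$ that belong to $\xi_k$.

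At the nodes $z\in H_j\Z^2$ of each level $j$, define
\[
  U_B(z)=\sum_{\xi_k\in B}e(z\cdot\xi_k)\frac{f_k}{w_k}\quad(j=\ell),
  \qquad
  U_B(z)=\sum_{B'}(I_{B'}U_{B'})(z)\quad(j<\ell),
\]
where $B'$ runs over the occupied children of $B$. The output is
$(I_BU_B)(x)$ for $B=[0,1)^2$. Each input passes through one chain of
cells. Hence its total path weight to an output is $1/w_k\le2$, and by
\eqref{eq:spline} the error in each entry is $O(p3^{-p})\le\eps$.

At level $j$, only the nodes in $X+(j+1)L_j[-\frac18,\frac18]^2$ are
needed. There are $O(p^4p_j)$ of them. Each costs $O(p^2)$ steps per cell
$B$ when $j<\ell$. Level $\ell$ costs $O(p^4|K|)$ steps because
$p_\ell=1$, and the outputs cost $O(p^2p_0)$ steps. Each level has depth
$\tO(1)$.
\end{proof}

Call $X\subset G$ {\em lattice convex} if it is the set of all integer
points of a convex set. The next bound does not depend on how long and
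thin this set is.

\begin{lemma}\label{lem:convex}
  If $X$ is lattice convex and $K\subset G$ is arbitrary, the sums
  $\sum_{k\in K}e(x\cdot k/N)f_k$, $x\in X$, can be computed as in Lemma
  \ref{lem:butterfly} in $\tO(|X|+|K|)$ steps.
\end{lemma}

\begin{proof}
There are $V\in GL_2(\Z)$, $x_0\in\Z^2$ and powers of two $n_1,n_2\ge1$
such that
\[
  X\subset x_0+V\big([0,n_1)\times[0,n_2)\big),\qquad n_1n_2\lesssim|X|.
\]
This is known \cite{BV}, and we recall the reason. It is clear if $X$ is
collinear. Otherwise the convex hull of $X$ has area at most $|X|$ by
Pick's formula, so it lies in an ellipse of area $O(|X|)$. The unit ball
of the norm $w(a)=\max_{x,y\in X}a\cdot(x-y)$ then has area
$\gtrsim1/|X|$. Minkowski's second theorem gives a basis $a_1,a_2$ of
$\Z^2$ with $w(a_1)w(a_2)\lesssim|X|$, and both widths are at least $1$.
We take $a_1,a_2$ as the rows of $V^{-1}$.

Write $x=x_0+Vy$ and absorb $e(x_0\cdot k/N)$ into $f_k$. Apply Lemma
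\ref{lem:butterfly} to the points $y$, with $\xi_k=V^Tk/N\bmod1$ and
$L_j=\mathrm{diag}(\min(2^j,n_1),\min(2^j,n_2))$. Then
$p_jq_j\le n_1n_2$ at every level.
\end{proof}

\subsection{Algorithm description: Lipschitz cutoffs}

The binary expansion of $c_x^\delta$ partitions $[0,c_x^\delta)$ into
dyadic intervals of distinct lengths. An interval $A=[b-s,b)$, with $b/s$
odd, occurs exactly when $b\le c_x^\delta<b+s$. Let $X^A$ be the set of
these $x$, and let $K^A=\{k\in G:|k|\in A\}$. The sets $X^A\times K^A$
partition $D$. This continues the decomposition of \cite{YF} below the
unit scale, and gives the following algorithm:
\begin{enumerate}
\item For $s=\delta,2\delta,\dots,N$ and each interval $A$ of length $s$,
  sum over $X^A\times K^A$ by Lemma \ref{lem:butterfly}, with
  $\xi_k=k/N$ and $L_j=2^jI$ for $2^j\le N$.
\item Add the results for each $x$.
\end{enumerate}

To count the steps, fix $s$ and $L=2^j$. An annulus of width $s$ and
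radius at most $N$ meets $O(L+sL^2/N)$ squares of side $N/L$. On a square
of side $L$, the function $c_x^\delta$ varies by $O(L)$, so the square
meets $O(1+L/s)$ of the sets $X^A$. Therefore
\[
  \sum_{|A|=s}p_jq_j\lesssim\frac{N^2}{L^2}\Big(1+\frac Ls\Big)
  \Big(L+\frac{sL^2}N\Big)
  =N^2\Big(\frac1L+\frac1s+\frac sN+\frac LN\Big)\lesssim\frac{N^2}\delta.
\]
Since also $\sum_{|A|=s}|K^A|\le N^2$, the total is $\tO(N^2/\delta)$.

For the unrounded transform, run the same algorithm with the radius
rounded down, and add the missing terms directly. For each $x$ they
involve at most $2N\delta+1$ values of $|k|^2$. The choice
$\delta\asymp N^{-1/2}$ gives $\tO(N^{5/2+o(1)})$ steps. This proves
Theorem \ref{thm:lip}(a).

\subsection{Algorithm description: straight level curves}

Assume the hypothesis of Theorem \ref{thm:smooth}(a). Let $\nu(t)$ be the
number of points of $\partial Q$ at which $c^0=t$. By Banach's indicatrix
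theorem, $\int\nu(t)\,dt$ is the total variation of $c^0$ along
$\partial Q$, which is finite. By Sard's theorem, almost every $t$ is a
regular value of $c^0$.

For a regular value $t$, the level set in the open square is a union of
chords of $Q$. Two of these chords cannot share an endpoint, since both
would be orthogonal to the nonzero gradient there. So there are at most
$\nu(t)$ chords. For regular values $t<t'$, the chords of both levels are
disjoint, and they cut the open square into at most $\nu(t)+\nu(t')+1$
convex regions. On each region, $t<c^0<t'$ holds everywhere or nowhere.
Each of the two edges of $Q$ that contain grid points is cut in the same
way into intervals. Hence the set
\begin{equation}
  \{x\in G:t<c^0(x/N)<t'\}
  \label{eq:band}
\end{equation}
is a disjoint union of at most $3(\nu(t)+\nu(t')+1)$ lattice convex sets.

The function $\nu$ need not be bounded, so we choose the levels by
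averaging. For $0\le j\le N^2$, pick a regular value
$t_j\in(\sqrt j/N,\sqrt{j+1}/N)$ that is not attained at a grid point and
at which $\nu$ is at most its mean over this interval. The intervals have
length at least $1/(3N^2)$, so
\begin{equation}
  \sum_j\nu(t_j)\lesssim N^2.
  \label{eq:nu}
\end{equation}
Put $t_j=-1$ for $j<0$ and $t_j=2$ for $j>N^2$. Define $j(x)$ by
$t_{j(x)-1}<c^0(x/N)<t_{j(x)}$. The sum \eqref{eq:pft} contains every $k$
with $|k|^2<j(x)$ and no $k$ with $|k|^2>j(x)$. For an integer shift
$0\le a<N^2$, the algorithm is as follows:
\begin{enumerate}
\item Partition $[0,j(x)+a)$ by the binary expansion of $j(x)+a$. For
  each dyadic interval $A$, let $X^A$ be the set of $x$ that use it, and
  let $K^A=\{k\in G:|k|^2+a\in A\}$.
\item Split $X^A$ into lattice convex sets, and apply Lemma
  \ref{lem:convex} to each of them with the frequencies $K^A$.
\item Add the results for each $x$, together with the terms of
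  \eqref{eq:pft} that have $|k|^2=j(x)$.
\end{enumerate}

The third stage takes $N^{2+o(1)}$ steps. For the second, consider the
$O(N^2/s)$ intervals $A=[b-s,b)$ of length $s\le N^2$. We have
$|K^A|\le sN^{o(1)}$. The sets $X^A$ are disjoint, and each has the form
\eqref{eq:band} with $t=t_{b-a-1}$ and $t'=t_{b+s-a-1}$. The cost for this
$s$ is therefore
\[
  \tO\bigg(N^{o(1)}\Big(N^2+s\sum_{j\equiv-a-1\bmod s}\nu(t_j)\Big)\bigg).
\]
By \eqref{eq:nu}, its average over $a$ is $\tO(N^{2+o(1)})$. We sum over
the $O(\log N)$ values of $s$ and choose the best $a$. This proves
Theorem \ref{thm:smooth}(a).

\section{Lower Bounds}
\label{sec:lower}

In this section, we consider a $\kappa$-stable algorithm of accuracy
$1/2$ and put $\eta=1/(8\kappa)$. In both theorems some output depends on
$\gtrsim N^2$ inputs, so $\gtrsim N^2$ steps are always needed. We call
this the trivial bound.

\subsection{Counting the steps}

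Call a vector $b$ on $K\subset G$ {\em $T$-flat} if $\|b\|_\infty\le1$
and $\|b\|_1\le T$, and write
$\widehat b(x)=\sum_{k\in K}b_ke(-x\cdot k/N)$.

\begin{lemma}\label{lem:count}
  Let $X_i\times K_i\subset D$ be blocks such that $X_i\times K_{i'}$ is
  disjoint from $D$ whenever $i<i'$. Let $1<T\le\min_i|K_i|/3$. Suppose
  that for each $i$ and each $T$-flat $b$ on $K_i$, at most $R$ points
  $x\in X_i$ satisfy $|\widehat b(x)|>\eta T$. Then the number of steps
  is at least
  \[
    \frac1{12\kappa TR}\sum_i|X_i||K_i|.
  \]
\end{lemma}

\begin{proof}
Call step $g$ active for block $i$ if $\alpha_g$ is not identically zero
on $X_i$ and $m_g$ is not identically zero on $K_i$. A step active for two
blocks $i<i'$ would violate \eqref{eq:stable} at a point of
$X_i\times K_{i'}$. It is therefore enough to count the active steps of
one block $X\times K$. We restrict all the vectors $\beta_g$ and $m_g$ to
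$K$.

For a vector $\beta$ on $K$, let $P\beta$ keep the entries with
$|\beta(k)|>\|\beta\|_1/T$ and set the others to zero. Then $P\beta$ has
fewer than $T$ nonzero entries, and $P(\lambda\beta)=\lambda P\beta$. The
failure of $P$ to be additive at step $g$ is
\[
  d_g=P(\lambda_g\beta_{g'})+P(\lambda_g'\beta_{g''})-P\beta_g.
\]
The remainders $\rho_g=\beta_g-P\beta_g$ satisfy
\begin{equation}
  \rho_g=\lambda_g\rho_{g'}+\lambda_g'\rho_{g''}+d_g.
  \label{eq:rem}
\end{equation}
At an input, $\beta$ has at most one nonzero entry, so the remainder is
zero. At an output $x\in X$, all entries of $\beta$ have modulus in
$[\frac12,\frac32]$ and $\|\beta\|_1/T\ge\frac32$, so the remainder is
$\beta$ itself. Now \eqref{eq:rem} is the original recursion, run with
zero inputs and with $d_g$ added at step $g$. Hence
\begin{equation}
  \tilde M_{xk}=\sum_g\alpha_g(x)\,d_g(k),\qquad(x,k)\in X\times K.
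  \label{eq:decomp}
\end{equation}

The vector $d_g$ has at most $3T$ nonzero entries. Each entry is a
combination of $\lambda_g\beta_{g'}(k)$ and $\lambda_g'\beta_{g''}(k)$
with coefficients in $\{0,\pm1\}$, so $|d_g|\le m_g$. In particular, only
active steps contribute to \eqref{eq:decomp}. From \eqref{eq:rem} and
$\|\rho_g\|_\infty\le\|\beta_g\|_1/T$ we also get
$\|d_g\|_\infty\le2\|m_g\|_1/T$. Thus $Td_g/(2\|m_g\|_1)$ is $T$-flat, and
\[
  |\widehat{d_g}(x)|\le2\eta\|m_g\|_1
\]
for all but $R$ points of $X$. At each exceptional point,
\eqref{eq:stable} and the bound on the support give
$|\alpha_g(x)\widehat{d_g}(x)|\le3T\kappa$.

Let $S$ be the number of active steps. Multiply \eqref{eq:decomp} by
$\overline{M_{xk}}$ and sum over the block. Using the accuracy on the
left and \eqref{eq:stable} on the right, we obtain
\[
  \tfrac12|X||K|\le\sum_g\sum_{x\in X}|\alpha_g(x)\widehat{d_g}(x)|
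  \le2\eta\kappa|X||K|+3\kappa TRS.
\]
Since $2\eta\kappa=1/4$, the claim follows.
\end{proof}

\subsection{Grid points in thin bands}

A set is {\em Sidon} if every nonzero vector is a difference of two of
its points in at most one way.

\begin{lemma}\label{lem:band}
  Let $h^0$ be $C^2$ near an interior point $y_0$ of $Q$. Suppose that
  $\nabla h^0(y_0)\ne0$ and that the level curve has nonzero curvature
  and unit tangent $\tau$ at $y_0$. Put $h(x)=Nh^0(x/N)$. For every
  sufficiently small $\rho>0$, there are $a,a_1,\delta_0>0$ with the
  following property. For large $N$ and $N^{-1/2}\le\delta\le\delta_0$,
  the disc $U$ with center $Ny_0$ and radius $\rho N$ contains a set $Z$
  of $\gtrsim N^2$ grid points such that, for every $Y\subset Z$ on which
  $h$ varies by less than $\delta$:
  \begin{enumerate}
  \item[(i)] every nonzero difference of points of $Y$ is longer than
    $a/\delta$ and makes an angle at most $1/10$ with $\pm\tau$;
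  \item[(ii)] if $\delta\le a_1N^{-1/3}$, then $Y$ is Sidon.
  \end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\tau^T\nabla^2h^0(y_0)\tau>0$. Choose $\theta\le1/10$
and $\rho$ so small that $v^T\nabla^2h\,w\gtrsim|v||w|/N$ on $U$ for all
$v,w$ in the cone $\Gamma$ of vectors within angle $\theta$ of $\tau$. Put
$\delta_0=\frac12|\nabla h^0(y_0)|\sin\theta$, and decrease $\rho$ so that
$|\nabla h-\nabla h^0(y_0)|\le\delta_0$ on $U$.

Call $(x,x+v)$ a close pair if these are distinct grid points of $U$ with
$|h(x+v)-h(x)|<\delta$. Since $|v|\ge1$, this implies
$|\nabla h^0(y_0)\cdot v|<2\delta_0|v|$, and so $v\in\pm\Gamma$. Suppose
that $(x,x+v)$ and $(x+w,x+w+v)$ are both close pairs, with
$w\in\pm\Gamma$. The mixed difference of $h$ over this parallelogram has
modulus less than $2\delta$, and it equals the mean of
$v^T\nabla^2h\,w$ there. Therefore
\begin{equation}
  |v||w|\le C_0N\delta
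  \label{eq:para}
\end{equation}
for a constant $C_0$.

Fix a nonzero integer vector in $\Gamma$. The grid points of $U$ lie on
$O(N)$ lines parallel to it. For a given $v$ with
$|v|\le1/\delta\le N\delta$, \eqref{eq:para} shows that each line contains
$O(N\delta/|v|)$ points $x$ for which $(x,x+v)$ is a close pair. Summing
over the lines and over $0<|v|\le a/\delta$ gives $O(aN^2)$ points. For
small $a$, this is less than half of the grid points of $U$. Let $Z$
consist of the others. Then (i) holds.

If $Y$ is not Sidon, it contains points $x,x+v,x+w,x+w+v$ with
$v,w\ne0$. By (i) and \eqref{eq:para}, $a^2/\delta^2<C_0N\delta$. This
proves (ii) with $a_1^3=a^2/C_0$.
\end{proof}

\subsection{Cutoffs with a curved level curve}

We need cancellation in exponential sums over an annulus of width
$\delta\asymp N^{-1/3}$. At exactly this width, Poisson summation alone
stops giving any, just as it stops at the exponent $2/3$ in the Gauss
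circle problem. We follow Demeter and Germain \cite[Section 3]{DG}, but
use the fifth derivative estimate of Heath-Brown \cite[Theorem 1]{HB}: if
$\varphi$ is $C^5$ and $|\varphi^{(5)}|\asymp\lambda$ on $[0,J]$, then for
every $\sigma>0$,
\begin{equation}
  \Big|\sum_{1\le l\le J}e(\varphi(l))\Big|\lesssim J^{1+\sigma}
  \big(\lambda^{1/20}+J^{-1/20}+J^{-1/10}\lambda^{-1/50}\big).
  \label{eq:HB}
\end{equation}

\begin{lemma}\label{lem:kernel}
  Let $r\asymp N$, $\delta\asymp N^{-1/3}$ and $\gamma=N^{-5/301}$. There
  is a function $\Phi\ge0$, with $\Phi(\xi)\gtrsim1$ for
  $||\xi|-r|\le\delta$, such that for $|y|\le N/2$,
  \[
    \Big|\sum_{k\in\Z^2}\Phi(k)\,e(-y\cdot k/N)\Big|
    \lesssim N\delta\big((1+|y|)^{-1/2}+\gamma\big).
  \]
\end{lemma}

\begin{proof}
Let $\Phi$ be the convolution of $\delta^{-1}e^{-\pi|\xi|^2/\delta^2}$
with arc length on the circle of radius $r$. With $z=y/N$, Poisson
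summation turns the sum into
\[
  2\pi r\delta\sum_{j\in\Z^2}e^{-\pi\delta^2|j+z|^2}J_0(2\pi r|j+z|).
\]
The term $j=0$ is $O(N\delta(1+|y|)^{-1/2})$. In the others, insert
$J_0(t)=(2/\pi t)^{1/2}\cos(t-\pi/4)+O(t^{-3/2})$. The remainders
contribute $O(N\delta\cdot N^{-3/2}\delta^{-1/2})$, which is acceptable.
It remains to show that
\begin{equation}
  \Big|\sum_{j\ne0}|j+z|^{-1/2}e^{-\pi\delta^2|j+z|^2}e(r|j+z|)\Big|
  \lesssim N^{1/2}\gamma.
  \label{eq:dual}
\end{equation}

The fifth derivative of $|\zeta|$ in a unit direction at angle $\vartheta$
to $\zeta$ is
\[
  15\,|\zeta|^{-4}\sin^2\vartheta\,\cos\vartheta\,
  (3\sin^2\vartheta-4\cos^2\vartheta).
\]
Its zeros modulo $\pi$ are $0$, $\pi/2$ and $\pm\arctan(2/\sqrt3)$, and no
two of them differ by $\pi/4$. We can therefore cut the plane into
finitely many convex sectors, in each of which the derivative has modulus
$\asymp|\zeta|^{-4}$ in one of the directions $(1,0)$ and $(1,1)$.

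Consider the terms with $j+z$ in one sector and $J\le|j+z|<2J$, where
$J\ge1/2$ is dyadic. They lie on $O(J)$ lattice segments in the chosen
direction, each of length $O(J)$, along which $|j+z|$ is monotone. By
partial summation and \eqref{eq:HB} with $\lambda=NJ^{-4}$, their sum is
\[
  \lesssim J^{3/2+\sigma}e^{-\pi\delta^2J^2}
  \big(N^{1/20}J^{-1/5}+J^{-1/20}+(NJ)^{-1/50}\big).
\]
The sum over dyadic $J$ is dominated by $J\asymp N^{1/3}$ and is
$O(N^{1/2-1/60+\sigma})$. Since $5/301<1/60$, this gives \eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}(b)]
Apply Lemma \ref{lem:band} to $h^0=c^0$ at a point $y_0$ of nonzero
curvature, with $\delta=a_1N^{-1/3}$. Since $y_0$ is an interior point and
is not critical, $c^0(y_0)>0$. Take $\rho\le1/8$ so small that
$c_x\asymp N$ on $U$. Define
\[
  X_i=\{x\in Z:i\delta\le c_x<(i+1)\delta\},\qquad
  K_i=\{k\in G:(i-1)\delta\le|k|<i\delta\}.
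\]
Keep the nonempty $X_i$ of one parity, chosen so that
$\sum|X_i|\gtrsim N^2$. These blocks are placed as Lemma \ref{lem:count}
requires. By van der Corput's theorem \cite{vdC}, the disc $|k|<r$
contains $\pi r^2+o(r^{2/3})$ integer points. Hence
$|K_i|\gtrsim N\delta$.

Let $R=\lceil\gamma^{-4/5}\rceil$ and let $Y\subset X_i$ have $R$ points.
For a quadruple in $Y^4$, put $y=x^1+x^2-x^3-x^4$. Each value of $y$ comes
from at most $2R^2$ quadruples. Indeed, those with $x^1\ne x^3$ are
determined by $(x^2,x^4)$ because $Y$ is Sidon, and those with $x^1=x^3$
are determined by $(x^1,x^2)$. Also, for $1\le H\le a/(2\delta)$, at most
$R^3$ quadruples have $|y|\le H$, because the first three points determine
the fourth by Lemma \ref{lem:band}(i). Summing over dyadic $H\ge1$ gives
\begin{equation}
  \sum_{Y^4}(1+|y|)^{-1/2}
  \lesssim\sum_H\frac{\min(H^2R^2,R^3)}{H^{1/2}}+\delta^{1/2}R^4
  \lesssim R^{11/4}+\delta^{1/2}R^4\lesssim\gamma R^4.
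  \label{eq:energy}
\end{equation}

We now use a fourth moment argument familiar from bilinear character
sums. Suppose that $b$ is $T$-flat on $K_i$ and that
$|\widehat b|>\eta T$ on such a set $Y$. Choose $|\omega_x|=1$ with
$\omega_x\widehat b(x)=|\widehat b(x)|$, and put
$F(k)=\sum_{x\in Y}\omega_xe(-x\cdot k/N)$. H\"older's inequality, Lemma
\ref{lem:kernel} with $r=i\delta$, and \eqref{eq:energy} give
\[
  (\eta TR)^4<\Big|\sum_kb_kF(k)\Big|^4
  \lesssim T^3\sum_{k\in\Z^2}\Phi(k)|F(k)|^4
  \lesssim T^3N\delta\gamma R^4.
\]
This is impossible if $T=C\kappa^4N\delta\gamma$ with a large constant
$C$. If this $T$ is at most $\min|K_i|/3$, Lemma \ref{lem:count} shows
that the number of steps is
\[
  \gtrsim\frac{N^2\cdot N\delta}{\kappa TR}
  \gtrsim\kappa^{-5}N^2\gamma^{-1/5}=\kappa^{-5}N^{2+1/301}.
\]
Otherwise $\kappa^4\gamma\gtrsim1$, and the trivial bound suffices.
\end{proof}

\subsection{Lipschitz cutoffs}

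We prove Theorem \ref{thm:lip}(b) with a random cutoff. We may assume that
$\delta$ is below a small constant, since otherwise the trivial bound for
$c^0=1$ suffices. Similarly, we may assume that $\kappa$ is a power of two
and at most $N$. Put $n=N\delta$.

\paragraph{The frequencies.}
Apply Lemma \ref{lem:band} to $h^0(y)=|y|$ at $y_0=(\frac14,\frac14)$,
with $\rho\le1/10$. For $r\in\delta\Z\cap[N/4,N/2]$, put
\[
  K_r=\{k\in Z:r-\delta\le|k|<r\}.
\]
These sets partition $Z$, and there are at most $N^2/n$ of them. Discard
those with fewer than $a_2n$ points, where $a_2$ is a small constant. We
still have $\sum|K_r|\gtrsim N^2$.

Let $b$ be $T$-flat on $K_r$, so that $\|b\|_2^2\le T$. We need two
estimates for $\widehat b$. Call $n$ consecutive grid points on a vertical
line a {\em column}. Here $\tau=(1,-1)/\sqrt2$, so by Lemma
\ref{lem:band}(i) the numbers $k_2/N$, $k\in K_r$, are separated by
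$\Delta=a/(2n)$ modulo $1$. The large sieve inequality \cite{MV} gives,
for every column $W$,
\begin{equation}
  \sum_{x\in W}|\widehat b(x)|^2\le(n+\Delta^{-1})\|b\|_2^2\lesssim nT.
  \label{eq:L2}
\end{equation}

Next, we use the decoupling theorem of Bourgain and Demeter \cite{BD} in
the form of \cite[Lemma 2.4]{DG}. Suppose that a trigonometric polynomial
$F$ on the unit torus has its frequencies within distance $\delta$ of a
circle of radius $r$ about the origin, with at most $\mu$ of them along
any arc of length $(r\delta)^{1/2}$. Then
$\|F\|_6\lesssim(r/\delta)^{\sigma'}\mu^{1/3}\|F\|_2$ for every
$\sigma'>0$. For $K_r$, Lemma \ref{lem:band}(i) gives
$\mu\lesssim1+(N\delta^3)^{1/2}\lesssim(N\delta^3)^{1/2}$. Since $K_r$ has
diameter less than $N/3$, the mean of $|\widehat b|^6$ over $G$ equals its
mean over the continuous torus. Hence
\begin{equation}
  \sum_{x\in G}|\widehat b(x)|^6\lesssim N^{2+\sigma/2}\mu^2T^3
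  \lesssim N^{\sigma/2}n^3T^3.
  \label{eq:L6}
\end{equation}

Set $T=C\kappa^2N^{\sigma/2}n\delta$ with $C$ large. By \eqref{eq:L2} and
\eqref{eq:L6}, every subset $E$ of $\{x\in G:|\widehat b(x)|>\eta T/3\}$
satisfies
\begin{equation}
  |E\cap W|\le1/\delta\quad\text{for every column }W,
  \qquad|E|\le\delta^{-3}\le N.
  \label{eq:E}
\end{equation}

\paragraph{The cutoff.}
For $0\le j<1/(2\delta)$, let
$S_j=\{x\in G:x_1\le N/2,\ 2jn\le x_2<(2j+1)n\}$. On these strips, define
\[
  c_x=x_1+s_j+\delta t_x,\qquad x\in S_j,
\]
where $s_j\in\{0,\dots,n-1\}$ and $t_x\in\{0,\dots,1/\delta-1\}$ are
independent and uniform. Distinct strips are at distance at least $n$, so
$|c_x-c_y|\le3|x-y|$. Extend $c$ to a $3$-Lipschitz function from
$[0,N]^2$ to $[0,N]$, and rescale to get $c^0$. The values on the strips
lie in $\delta\Z$, so the rounded and unrounded transforms agree there.

Let $X_r$ be the set of points of the strips with $c_x=r$. The blocks
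$X_r\times K_r$ are placed as Lemma \ref{lem:count} requires. In $S_j$,
the set $X_r$ lies in the column $x_1=\lfloor r\rfloor-s_j$ and contains
each of its points independently with probability $\delta$. Thus $|X_r|$
is binomial with mean $n/2$. With probability $1-o(1)$, we have
$|X_r|\ge n/4$ for all $r$.

Fix $r$ and a set $E$ satisfying \eqref{eq:E}. If the selected column of
$S_j$ contains $w$ points of $E$, then $\delta w\le1$ and
\[
  \mathbb E\big[2^{|E\cap X_r\cap S_j|}\,\big|\,s_j\big]
  =(1+\delta)^w\le1+2\delta w.
\]
The mean of $w$ is at most $|E\cap S_j|/n$. Since the strips are
independent, $\mathbb E\,2^{|E\cap X_r|}\le\exp(2|E|/N)<8$. Therefore
\begin{equation}
  \mathbb P\big(|E\cap X_r|>R\big)\le8\cdot2^{-R}.
  \label{eq:tail}
\end{equation}

\paragraph{All flat vectors at once.}
We use Maurey's empirical method, as in \cite{RV}. If $b$ is $T$-flat,
then $\widehat b/T$ is a convex combination of the functions
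$(\pm1\pm\i)e(-x\cdot k/N)$, $k\in K_r$. Sample
$q=O(\kappa^2\log N)$ of them according to the weights of this
combination. By Hoeffding's inequality, for some outcome their average $F$
is within $\eta/3$ of $\widehat b/T$ at every point of $G$. Then
\[
  \{|\widehat b|>\eta T\}\subset\{|F|>2\eta/3\}
  \subset\{|\widehat b|>\eta T/3\}.
\]
The middle set satisfies \eqref{eq:E}. For given $r$ and $\kappa$, at most
$(4N^2)^q$ sets arise in this way, and they do not depend on the random
cutoff. Take $R=C'\kappa^2\log^2N$ with $C'$ large. By \eqref{eq:tail} and
a union bound over these sets, $r$ and $\kappa$, with probability $1-o(1)$
each of them meets the corresponding $X_r$ in at most $R$ points.

Fix a cutoff with this property and with $|X_r|\ge n/4$ for all $r$. If
$T\le a_2n/3$, Lemma \ref{lem:count} shows that the number of steps is
\[
  \gtrsim\frac{nN^2}{\kappa TR}
  \gtrsim\frac{N^{2-\sigma/2}}{\kappa^5\delta\log^2N}
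  \gtrsim\frac{N^{2-\sigma}}{\kappa^5\delta}.
\]
Otherwise $\kappa^2N^{\sigma/2}\delta\gtrsim1$, and the trivial bound
suffices. This proves Theorem \ref{thm:lip}(b).

\section{Conclusions and Discussions}
\label{sec:conc}

Rounding the radius changes the complexity of the 2D partial Fourier
transform for stable algorithms. With integer radii, every Lipschitz
cutoff can be treated in almost linear time. With the true radii, a $C^2$
cutoff can be treated in almost linear time exactly when its level curves
are straight.

We have not determined the exponent of the unrounded problem in general.
For Lipschitz cutoffs in the worst case, it lies between $2+1/3$ and
$5/2$. For a fixed $C^2$ cutoff with a curved level curve, it lies between
$2+1/301$ and $5/2$. To reach $5/2$ by our method, one would have to
verify the hypothesis of Lemma \ref{lem:count} with $T,R=N^{o(1)}$ on
annuli of width $N^{-1/2}$. This asks for much more information about
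their lattice points than the estimates used here provide.

The lower bounds use the componentwise condition \eqref{eq:stable} in an
essential way. They do not apply to algorithms that are only normwise
stable, and it would be interesting to know whether such algorithms can
do better at high accuracy. Finally, our counts exclude the precomputation
of the coefficients. We have not optimized the logarithmic factors or
tested the algorithms numerically.

\end{document}
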